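# Learning with Strong Dependency Graphs: Exponential Gains over the Chromatic Bound and a Polynomial Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependency graphs are a standard model for training data that are not independent. Generalization bounds in this model divide the sample size $n$ by the fractional chromatic number $\chi_f$, so they never certify more than the $\alpha$ examples of a largest independent set. We study how far from the truth this can be for bounded losses, under the usual strong definition in which non-adjacent *sets* of examples are independent. We show that the loss can be exponential: on some graphs, Hoeffding's inequality holds with $O(\log\chi_f)$ in place of $\chi_f$. On others, the sample is worth $\tilde\Omega(\alpha^2)$ independent examples. Our main result is a converse for every graph. The sample is never worth more than $O(\alpha^3\log^4 n)$ examples, and if $\chi_f=n^\beta$, then the best constant in Hoeffding's inequality is $\tilde\Omega(n^{\beta^3/8})$. If independence may fail by a factor $\exp(e^{-\alpha})$, the optimal exponent of $\alpha$ is exactly two.

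## 1 Introduction

Training examples are often dependent. In ranking, two examples may share a document. In a social network, connected users influence each other, and in forecasting, nearby windows overlap. The strength of these effects is hard to measure, but it is often known which examples can affect which. A dependency graph records this information.

The basic tool for such data is the inequality of Janson (2004), which is Hoeffding's inequality with the variance proxy multiplied by $\chi_f$. It underlies the Rademacher bounds of Usunier et al. (2005), and the same decomposition gives the PAC-Bayes bounds of Ralaivola et al. (2010). These results treat $n$ dependent examples like $n/\chi_f$ independent ones. Since $n/\chi_f\le\alpha$, a learner obtains the same guarantee by discarding everything outside one independent set.

Is that all the sample is worth? The answer is yes for a disjoint union of cliques. Abélès et al. (2024) note this and ask whether chromatic bounds can be replaced by finer properties of the graph. For general graphs the two obvious arguments are far apart. Keeping an independent set shows that the sample is worth at least $\alpha$ examples. Repeating one example on each clique of a partition shows that it is worth at most the clique cover number. These quantities can be of order $\log n$ and $n/\log n$ on the same graph.

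**Contributions.** We show that the independence number determines the effective sample size of every graph up to a polynomial and logarithmic factors, and that the polynomial cannot be linear.

- We construct graphs on which the factor $\chi_f$ in Janson's inequality can be replaced by $16\log_2(3\chi_f)$, and graphs with effective sample size $\tilde\Omega(\alpha^2)$ (Section 3).
- We prove that the effective sample size of every graph is $O(\alpha^3\log^4n)$. We also prove that the best constant in Janson's inequality is polynomially large in $n$ if and only if $\chi_f$ is (Sections 4 and 5).
- We show that the optimal exponent of $\alpha$ is two when exponentially small violations of independence are allowed (Section 6).

Under exact independence we do not determine the exponent, which lies between two and three.

## 2 Learning Setting under Graph Dependence

**Notation.** Throughout, $G=(V,E)$ is a graph on $n\ge2$ vertices, $\log$ is the natural logarithm, $\Lambda=\log_2(n+1)$, and $c,C>0$ are universal constants. For $B\subseteq V$, let $N(B)$ be the set of vertices with a neighbour in $B$, let $N[B]=B\cup N(B)$, and let $\partial B=N(B)\setminus B$.

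Two sets are *separated* if they are disjoint and no edge joins them. A set is *disconnected* if it induces at least two components. We write $\alpha(W)$ for the independence number of the induced subgraph $G[W]$, and $\alpha=\alpha(V)$. For real $b\ge1$, let
$$\rho(b)=\max\{|W|/\alpha(W):1\le|W|\le b\}.$$
It is standard that $n/\alpha\le\rho(n)\le\chi_f\le(1+\log n)\rho(n)$. The last inequality follows by repeatedly removing a largest independent set.

**Learning setting.** A family $(Z_v)_{v\in V}$ is *$G$-dependent* if $(Z_v)_{v\in A}$ and $(Z_v)_{v\in B}$ are independent whenever $A$ and $B$ are separated (Zhang et al., 2019; Zhang and Amini, 2024). A random set $F\subseteq V$ is $G$-dependent if its indicators are. The learner knows $G$ and receives a $G$-dependent family of labelled examples with a common unknown law. Its error is measured on a fresh example.

We study two quantities. The *Hoeffding constant* $\gamma(G)$ is the least $\gamma$ such that
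$$\mathbb P\Big(\sum_v(X_v-\mathbb EX_v)\ge x\Big)\le\exp\Big(-\frac{2x^2}{\gamma\sum_vc_v^2}\Big)$$
for all $x>0$ and all $G$-dependent $(X_v)$ with $X_v$ in an interval of length $c_v$. Janson's inequality states that $\gamma(G)\le\chi_f$.

The *effective sample size* is
$$\kappa(G)=-\log\max\big\{\mathbb P(F=V):F\text{ is $G$-dependent and }\mathbb P(v\in F)\le\tfrac12\text{ for all }v\big\}.$$
The maximum exists by compactness. One should think of $F$ as the set of examples that a useless classifier labels correctly. We always have $\kappa(G)\ge\alpha\log2$, with equality for disjoint cliques. Applying the definition of $\gamma$ to indicators on $W$ and constants elsewhere gives
$$\kappa(G[W])\ge\frac{|W|}{2\gamma(G)}\qquad\text{for all nonempty }W\subseteq V.\tag{1}$$

The next statement justifies the name of $\kappa$. Its proof is in Appendix A.

**Proposition 1.** *Consider realizable binary classification from a $G$-dependent sample, and let $\kappa=\kappa(G)$.*

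*(a) For every class of $M$ classifiers, with probability at least $1-\delta$, every consistent classifier in the class has error at most $2\log(M/\delta)/\kappa$.*

*(b) For every $M$ there is a class of $M$ classifiers on which every learner, proper or not, has worst-case expected error at least $\frac12-\frac12\sqrt{e^\kappa/M}$.*

**Remark 1.** A weaker definition, used in the Lovász local lemma, only asks that each single variable be independent of its non-neighbours. Our impossibility results apply to that model too, since it allows more distributions. Section 3 needs the strong definition.

## 3 Concentration below the Chromatic Number

Janson's proof averages over independent sets. We average over unions of pairwise separated sets, each of which is a random subsample of a smaller graph. Subsampling shrinks independent sets by a constant factor, while it only adds a constant to $\gamma$. Iterating produces an exponential gap.

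**Theorem 1.** *Let $q\ge2$ and $t\ge1$ be integers, and let $m$ be the least positive integer with $m\ge8t(t+1)q^t\log(2m)$. There is a graph $G$ on $n=qm^{t+1}$ vertices with*
$$\gamma(G)\le8q(t+1)\qquad\text{and}\qquad m\le\alpha\le 3n/q^{t+1}.$$

*Proof.* Note that $m\ge q$. Let $G_0$ be the complete $q$-partite graph with parts of size $m$. Suppose $G_k$ has been defined and has $n_k=qm^{k+1}$ vertices, and put $\ell=n_k/q$.

The graph $G_{k+1}$ has vertex set $[m]\times[\ell]\times[q]$. We call the three coordinates of a vertex its copy, column and symbol. Copy $j$ carries the edges of $G_k$, transported by a bijection $\pi_j:V(G_k)\to[\ell]\times[q]$ chosen below. Vertices in different copies are adjacent exactly when they have the same column and different symbols. We take $G=G_t$. It contains $G_0$ as an induced subgraph, so $\alpha\ge m$.

*Step 1: concentration.* We claim that, for any choice of bijections, all centred $G_k$-dependent variables with $|Y_v|\le c_v\le1/q$ satisfy
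$$\log\mathbb E\exp\Big(\sum_vY_v\Big)\le q(k+1)\sum_vc_v^2.\tag{2}$$
We use $e^x\le1+x+x^2$ for $|x|\le1$. For $k=0$, Hölder's inequality across the parts and independence within each part bound the left side by $q^{-1}\sum_v\log\mathbb Ee^{qY_v}\le q\sum_vc_v^2$.

For the inductive step, let $z$ be uniform on $[q]^\ell$ and define $S_j(z)=q\sum_iY_{j,i,z_i}$. Then $\sum_vY_v=\mathbb E_z\sum_jS_j(z)$. For fixed $z$, the sets $\{(j,i,z_i):i\in[\ell]\}$ for $j\in[m]$ are pairwise separated, so $S_1(z),\dots,S_m(z)$ are independent. Hölder's and Jensen's inequalities give
$$\log\mathbb Ee^{\sum_vY_v}\le\mathbb E_z\log\mathbb Ee^{\sum_jS_j(z)}=\sum_j\mathbb E_z\log\mathbb Ee^{S_j(z)}\le\sum_j\log\mathbb E\,\mathbb E_ze^{S_j(z)}.$$
For every realization of $Y$,
$$\mathbb E_ze^{S_j(z)}=\prod_i\frac1q\sum_ae^{qY_{j,i,a}}\le\exp\Big(\sum_{i,a}Y_{j,i,a}+q\sum_{i,a}c_{j,i,a}^2\Big).$$
Applying the inductive hypothesis to each copy proves (2).

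The restriction $c_v\le1/q$ can now be dropped. If $c_v>1/q$, then $Y_v\le qc_v^2$, so we may use this bound and apply (2) with $Y_v$ replaced by zero. Chernoff's method gives the tail bound $\exp(-x^2/(4q(t+1)\sum_vc_v^2))$. Hence $\gamma(G)\le8q(t+1)$.

*Step 2: independent sets.* Set $s=1/(2t)$ and $h_k=(k+1)\log(2m)/(qm)$. Let $\delta_0=1/q$ and $\delta_{k+1}=(1+s)\delta_k/q+h_t/s$. We construct families $\mathcal K_k$ with $\log|\mathcal K_k|\le h_kn_k$, whose members have size at most $\delta_kn_k$, such that every independent set of $G_k$ lies in some member. For $k=0$ the $q$ parts suffice.

Let $I$ be independent in $G_{k+1}$. Within one column, the vertices of $I$ either all have the same symbol or all lie in the same copy. Choosing one symbol or one copy for each column shows that $I$ lies in one of at most $(2m)^\ell$ fixed sets $S$, each of size at most $\ell m=n_{k+1}/q$. Therefore $I$ lies in a set
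$$S\cap\bigcup_j\big(\{j\}\times\pi_j(K_j)\big),\qquad K_1,\dots,K_m\in\mathcal K_k.$$
These sets form $\mathcal K_{k+1}$. The logarithm of the number of choices of $(S,K_1,\dots,K_m)$ is at most $\ell\log(2m)+mh_kn_k=h_{k+1}n_{k+1}$.

Draw the $\pi_j$ independently and uniformly. For a fixed choice, the size $Z$ of the displayed set is a sum of independent hypergeometric variables, with mean at most $\mu=\delta_kn_{k+1}/q$. The moment generating function for sampling without replacement is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb Ee^{sZ}\le\exp((e^s-1)\mu)$.

It follows that the expected maximum of $Z$ over all choices is at most
$$\big((e^s-1)\mu+h_{k+1}n_{k+1}\big)/s\le\delta_{k+1}n_{k+1}.$$
We fix bijections that achieve this bound. Finally, $(1+s)/q\le3/4$, so
$$\alpha/n\le\delta_t\le(1+s)^tq^{-t-1}+4h_t/s\le(\sqrt e+1)q^{-t-1}\le3q^{-t-1}.\qquad\square$$

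**Choosing the parameters.** We have $m=O(t^3q^t\log q)$ and $\chi_f\ge q^{t+1}/3$. Three choices are of interest.

1. With $q=2$ and $t\to\infty$, we get $\chi_f\to\infty$ and $\gamma\le16\log_2(3n/\alpha)\le16\log_2(3\chi_f)$.
2. With $t=1$ and $q\to\infty$, (1) gives $\kappa\ge m^2/32$, while $\alpha\le3m^2/q=O(m\log q)$. Hence $\kappa\ge c\alpha^2/\log^2n$, and $n\le\alpha^3$.
3. With $t$ fixed and $q\to\infty$, let $\beta=(t+1)/(t^2+t+1)$. Then $\chi_f\ge n^{\beta-o(1)}$ and $\gamma\le n^{\beta^2+o(1)}$.

**Remark 2.** These gains need no special algorithm. For $M$ hypotheses and losses in $[0,1]$, a union bound shows that with probability $1-\delta$ all ordinary empirical risks are within $\sqrt{\gamma\log(2M/\delta)/(2n)}$ of their means.

## 4 Splitting Algorithm

We now prepare the converse. The aim of this section is to write the indicator of $T\subseteq U$, for disconnected $T$, as a signed sum of indicators of simpler sets.

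Let $\Phi(W)$ be the base-two logarithm of the number of independent subsets of $W$, including the empty set. The function $\Phi$ is monotone, subadditive, and additive on separated sets. It satisfies $\alpha(W)\le\Phi(W)\le\alpha\Lambda$.

We write $H$ for entropy in bits. Shearer's inequality (Chung et al., 1986) states that if a random index set $R$ contains each coordinate with probability at least $p$, then $\mathbb E_RH(\xi_R)\ge pH(\xi)$ for every discrete random vector $\xi$ independent of $R$. Taking $\xi$ to be the indicator of a uniform independent subset of $W$ gives
$$\mathbb E\Phi(R)\ge p\,\Phi(W)\quad\text{if }R\subseteq W\text{ and }\mathbb P(v\in R)\ge p\text{ for all }v\in W.\tag{3}$$

Algorithm 1 asks membership queries about an unknown set $T\subseteq U$. It maintains the set $J$ of vertices found to be in $T$, and the set $K$ of vertices of $U$ not yet found to be outside $T$. A vertex found to be outside $T$ is also removed from its cell. All choices follow a fixed order of $V$.

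> **Algorithm 1** (Split)
>
> **Input:** $U\subseteq V$ and $\varepsilon\in(0,1)$. Start with $J=\emptyset$, $K=U$ and no cells.
>
> 1. While some $v\in K$ lies in no cell, query $v$. If $v\in T$, create a cell from $v$ and those of its neighbours in $K$ that lie in no cell.
> 2. For $u\in K$, let $N'(u)$ be the set of its neighbours in $K$ outside its own cell. Call $u$ *heavy* if $\Phi(K\setminus N'(u))\le\Phi(K)-\varepsilon$. While there is a heavy vertex $u$:
>    - Query $u$.
>    - If $u\in T$, query the vertices of $N'(u)$ until one is found in $T$ or none is left. If one is found, merge its cell with that of $u$.
>
> **Output:** $J$, $K$ and the partition of $K$ into cells.

Each iteration of step 2 removes a vertex or merges two cells, so the algorithm stops. The sets $T$ that produce a given output are exactly those with $J\subseteq T\subseteq K$. In particular, the output is determined by $J$.

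**Lemma 1.** *The output of Algorithm 1 has the following properties.*

*(a) $|J|\le3\alpha+(\Phi(U)-\Phi(K))/\varepsilon$.*

*(b) Each cell meets only one component of $G[T]$.*

*(c) If $W_1,W_2$ partition $K$ and are unions of cells, then $(1-\varepsilon)(\Phi(W_1)+\Phi(W_2))\le\Phi(K)$.*

*Proof.* The vertices added to $J$ in step 1 form an independent set, so at most $\alpha$ cells are created. Hence at most $\alpha$ iterations of step 2 end in a merge, and each adds at most two vertices to $J$. Any other iteration that enlarges $J$ adds one vertex and lowers $\Phi(K)$ by at least $\varepsilon$. This proves (a).

The intersection of $T$ with a new cell is connected, and cells are merged only along edges of $G[T]$. This proves (b).

For (c), let $I$ be a uniform independent subset of $K$ and put $I_i=I\cap W_i$. No vertex is heavy, so each $u\in W_2$ satisfies
$$\mathbb P(u\notin N(I_1))\ge\mathbb P(I\cap N'(u)=\emptyset)\ge2^{-\varepsilon}\ge1-\varepsilon.$$
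Given $I_1$, the set $I_2$ is a uniform independent subset of $W_2\setminus N(I_1)$. By (3), $H(I_2\mid I_1)\ge(1-\varepsilon)\Phi(W_2)$, and the same holds with the indices exchanged. The claim follows from $\Phi(K)=H(I)\ge H(I_1\mid I_2)+H(I_2\mid I_1)$. $\square$

The term $3\alpha$ in (a) is affordable only when both sides of the split are substantial. We therefore treat small components separately, by inclusion–exclusion. Define
$$\rho_0=\rho(\alpha),\qquad d=\alpha/\rho_0,\qquad r(W)=\max\{\Phi(W),\,2\Phi(W)-d\}.$$

**Lemma 2.** *Each $U\subseteq V$ has a finite collection of terms with the following properties. A term consists of a sign $\sigma\in\{\pm1\}$, subsets $U_1,U_2,U_3$ of $U$, and a code. Codes are nonempty words over a fixed alphabet of $4n$ letters, and distinct terms of $U$ have distinct codes. Moreover:*

*(a) For every disconnected $T\subseteq V$,*
$$\mathbf 1\{T\subseteq U\}=\sum_{\text{terms}}\sigma\,\mathbf 1\{T\subseteq U_1\cup U_2\cup U_3\}.$$

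*(b) Every term satisfies $r(U_1)+r(U_2)+|U_3|/\rho_0\le r(U)$.*

*(c) The code of a term has length at most $7\rho_0\Lambda(\Phi(U)-\Phi(U_i))$, for both $i=1$ and $i=2$.*

*Proof.* Let $\mathcal B$ be the family of subsets of $U$ all of whose components have at most $\alpha$ vertices, including the empty set. Write $k(B)$ for the number of components of $B$. Additivity of $\Phi$ gives $|B|\le\rho_0\Phi(B)$ for $B\in\mathcal B$.

A set $B$ is a union of components of $T\subseteq U$ exactly when $B\subseteq T\subseteq U\setminus\partial B$. So the indicator that $T$ has no component of size at most $\alpha$ is
$$f(T)=\sum_{B\in\mathcal B}(-1)^{k(B)}\mathbf 1\{B\subseteq T\subseteq U\setminus\partial B\}.$$

Run Algorithm 1 with $\varepsilon=1/(4\rho_0\Lambda)$. Call an output *active* if its cells can be grouped into two sets $W_1,W_2$ with $\Phi(W_1),\Phi(W_2)\ge d$. Fix one such grouping for each active output. By Lemma 1(c) and $\Phi\le\alpha\Lambda$,
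$$\Phi(W_1)+\Phi(W_2)\le\Phi(K)+d/2.\tag{4}$$

Let $g(T)$ be the indicator that $T$ produces an active output. Every set with at least $\alpha$ vertices has $\Phi\ge d$. By Lemma 1(b), a disconnected $T$ with $f(T)=1$ therefore has $g(T)=1$. Hence $1=(1-f(T))+f(T)g(T)$ for all disconnected $T\subseteq U$.

Expanding the right side gives a signed sum of indicators $\mathbf 1\{J\cup B\subseteq T\subseteq K\setminus\partial B\}$ of two kinds.

- In the first kind, $B\in\mathcal B$ is nonempty, and we set $J=\emptyset$, $K=W_1=U$ and $W_2=\emptyset$.
- In the second kind, $(J,K,W_1,W_2)$ comes from an active output, so $J\ne\emptyset$, and $B\in\mathcal B$ is a subset of $K$.

All these indicators vanish when $T\not\subseteq U$. Each of them equals
$$\sum_{D\subseteq J\cup B}(-1)^{|D|}\mathbf 1\{T\subseteq K\setminus(\partial B\cup D)\}.$$
We take one term for each triple $(J,B,D)$, with $U_i=W_i\setminus(N[B]\cup D)$ for $i=1,2$ and $U_3=B\setminus D$. Its code lists the elements of $J$ and of $B$, recording for each entry which list it belongs to and whether it lies in $D$. The code has length $|J|+|B|$. This proves (a).

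For (b), the sets $U_i$ and $B\cap W_i$ are separated subsets of $W_i$. Since $r$ grows at least as fast as $\Phi$, we have $r(U_i)+\Phi(B\cap W_i)\le r(W_i)$. Summing and using subadditivity gives
$$r(U_1)+r(U_2)+|B|/\rho_0\le r(W_1)+r(W_2).$$
For the first kind, the right side equals $r(U)$. For the second kind, (4) shows that it is at most $2\Phi(K)-d\le r(U)$.

For (c), let $\Delta=\Phi(U)-\Phi(U_i)$. Since $U_i$ and $B$ are separated, $|B|\le\rho_0\Phi(B)\le\rho_0\Delta$. For the second kind, (4) also gives $\Delta\ge\Phi(U)-\Phi(K)+d/2$. Lemma 1(a) and $3\alpha=6\rho_0\cdot d/2$ then give $|J|\le6\rho_0\Lambda\Delta$. $\square$

## 5 Lower Bound Analysis

We can now state our main result. By Proposition 1(b), an upper bound on $\kappa$ is a lower bound for every learner.

**Theorem 2.** *Let $\rho_0=\rho(\alpha)$ and $\rho_1=\rho(\alpha\rho_0)$. Every graph satisfies*
$$\kappa(G)\le72\,\alpha\rho_1\Lambda^3\log(12n).$$
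*In particular, $\kappa(G)\le C\alpha\rho_0^2\log^4n\le C\alpha^3\log^4n$.*

The difficulty is that $G$-dependence is a nonlinear condition on a law. It becomes linear after taking a logarithm in a suitable algebra.

Consider signed measures on the subsets of $V$, and write $[U]$ for the unit mass at $U$. Multiply measures by extending $[U][U']=[U\cup U']$ bilinearly. For probability measures, this product is the law of the union of independent random sets. It is commutative, preserves nonnegativity, and has unit $[\emptyset]$. The $\ell_1$ norm is submultiplicative. Define
$$\exp(\lambda)=\sum_{j\ge0}\lambda^j/j!,\qquad\hat\lambda(T)=\sum_{U\supseteq T}\lambda(U).$$

**Lemma 3.** *Suppose $\exp(\lambda)$ is nonnegative and $\hat\lambda(T)=0$ for all disconnected $T$. Then $e^{-\hat\lambda(\emptyset)}\exp(\lambda)$ is the law of a $G$-dependent set $F$, and $\mathbb P(v\notin F)=e^{-\hat\lambda(\{v\})}$.*

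*Proof.* For each $S$, the map $\mu\mapsto\mu(\{U:U\cap S=\emptyset\})$ is linear and multiplicative. Taking $S=\emptyset$ shows that the stated measure has mass one. For general $S$,
$$\log\mathbb P(F\cap S=\emptyset)=-\sum_{U\cap S\ne\emptyset}\lambda(U)=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|}\hat\lambda(T).$$
If $A$ and $B$ are separated, every subset of $A\cup B$ meeting both is disconnected. Thus the events $\{F\cap A=\emptyset\}$ and $\{F\cap B=\emptyset\}$ are independent. The same holds for all subsets of $A$ and of $B$. By inclusion–exclusion, $F\cap A$ and $F\cap B$ are independent. $\square$

A nonnegative $\lambda$ satisfying Lemma 3 is supported on cliques, which only recovers the clique cover argument. We therefore need negative coefficients, and the next lemma shows how to accommodate them. Call the following measures *elementary*, where $a,a_1,a_2,w\ge0$:

1. $w[U]$;
2. $a[U]-w[U\cup B]$, with $a\ge w(5n)^{|B|}$;
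3. $a_1[U_1]+a_2[U_2]-w[U_1\cup U_2]$, with $a_1,a_2\le1$ and $w\le a_1a_2/4$.

**Lemma 4.** *Let $\nu=\frac14\sum_v([\{v\}]-[\emptyset])$. Let $\lambda$ be a finite sum of elementary measures whose coefficients have total absolute value at most $1/10$. Then $\exp(\nu+\lambda)$ is nonnegative.*

*Proof.* A measure of type 1 has a nonnegative exponential. For type 3, the identity $[U]^2=[U]$ shows that the exponential equals
$$[\emptyset]+(e^{a_1}-1)[U_1]+(e^{a_2}-1)[U_2]+e^{a_1+a_2}\big((1-e^{-a_1})(1-e^{-a_2})-(1-e^{-w})\big)[U_1\cup U_2].$$
This is nonnegative because $x/2\le1-e^{-x}\le x$ on $[0,1]$. It remains to show that $\exp(\nu+\mu)\ge0$, where $\mu$ is the sum of the measures of type 2.

Let $Q=\exp(\nu/n)$. This is the law of a set containing each vertex independently with probability $1-e^{-1/(4n)}\ge1/(5n)$. The measure $Q[B]$ is $Q$ conditioned on containing $B$, so $Q[B]\le(5n)^{|B|}Q$. Hence $Q\mu\ge0$. Now write
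$$\exp(\nu+\mu)=Q^n+\sum_{j=1}^n\frac{(Q\mu)^jQ^{n-j}}{j!}+Q^n\sum_{j>n}\frac{\mu^j}{j!}.$$
The middle sum is nonnegative, and the last term has norm at most $10^{-n}$. The first term gives every set mass at least $(1-e^{-1/4})^n\ge5^{-n}$. $\square$

*Proof of Theorem 2.* Let $b=\alpha\rho_0$, so that $b\ge\alpha$ and $\rho_1\ge\rho_0$. Call a set *large* if it has more than $b$ vertices. If $V$ is not large, independent indicators give $\kappa\le n\log2\le\alpha\rho_1$. Assume from now on that $V$ is large, and define
$$L=9b\Lambda^2\log(12n),\qquad\theta=4L\rho_1/b,\qquad w(U)=4e^{-\theta r(U)}.$$
A large set has a subset of size $\lfloor b\rfloor\ge b/2$, so it has $r\ge b/(2\rho_1)$. Any other set $W$ has $|W|\le\rho_1r(W)$. Since $\rho_1\log(5n)\le\theta/2$, we get
$$\theta r(W)\ge2L\ \text{ if $W$ is large},\qquad|W|\log(5n)\le\theta r(W)/2\ \text{ otherwise}.\tag{5}$$

*Step 1: construction.* We build $\lambda$ together with a rooted tree whose nodes are labelled by large sets. Start with the root $V$ and $\lambda=w(V)[V]$.

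To process a node $U$, go through the terms given by Lemma 2. For a term with $\sigma=-1$, add $w(U)[U_1\cup U_2\cup U_3]$ to $\lambda$.

For a term with $\sigma=+1$, let $U^*$ be the union of the large sets among $U_1,U_2$, and let $r^*$ be the sum of their values of $r$. Let $B^*$ be the union of $U_3$ and the remaining sets among $U_1,U_2$. Add the type 2 measure
$$a[U^*]-w(U)[U^*\cup B^*],\qquad a=w(U)(5n)^{|B^*|}.$$
Lemma 2(b) and (5) give $r^*\le r(U)$ and $|B^*|\log(5n)\le\theta(r(U)-r^*)/2$. Therefore
$$a\le4e^{-\theta(r(U)+r^*)/2}\le\min\{4e^{-\theta r^*},\,4e^{-L}\}.\tag{6}$$
Then proceed according to the number of large sets among $U_1,U_2$.

- If there are none, then $U^*=\emptyset$ and nothing more is added.
- If only $U_i$ is large, add $(w(U_i)-a)[U_i]$ and create a child $U_i$.
- If both are large, add $w(U_1)[U_1]+w(U_2)[U_2]-a[U_1\cup U_2]$ and create children $U_1$ and $U_2$.

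By (5) and (6), these two additions are elementary of types 1 and 3.

*Step 2: total mass.* A term anywhere in the tree is identified by its own code together with the codes and child indices along the path from the root. By Lemma 2(c), the lengths of these codes sum to at most $7\rho_0\Lambda\Phi(V)\le7b\Lambda^2$.

Mark the last letter of each code with the child index, using index 1 for the final code. This encodes the term as one word over $12n$ letters. So the tree is finite and has at most $2(12n)^{7b\Lambda^2}$ terms.

Each term contributes at most five coefficients, each of absolute value at most $4e^{-L}$. Including the root, their total is at most
$$44e^{-L}(12n)^{7b\Lambda^2}\le44(12n)^{-2}<1/10.$$
Lemma 4 shows that $\exp(\nu+\lambda)\ge0$.

*Step 3: dependence.* A term of node $U$ contributes, in total, $-\sigma w(U)[U_1\cup U_2\cup U_3]$, the mass $w(U_i)[U_i]$ for each child it creates, and possibly a multiple of $[\emptyset]$. Up to a multiple of $[\emptyset]$, therefore,
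$$\lambda=\sum_{\text{nodes }U}w(U)\Big([U]-\sum_{\text{terms of }U}\sigma\,[U_1\cup U_2\cup U_3]\Big).$$
By Lemma 2(a), $\hat\lambda$ vanishes on disconnected sets, and so does $\hat\nu$. Lemma 3, applied to $\nu+\lambda$, yields a $G$-dependent set $F$ with $\mathbb P(v\notin F)\ge e^{-1/4-1/10}>1/2$.

*Step 4: conclusion.* Lemma 4 also applies without the initial summand $w(V)[V]$. Thus $F$ has the law of a union of two independent sets, one of which equals $V$ with probability $1-e^{-w(V)}\ge e^{-\theta r(V)}$. Hence
$$\kappa(G)\le\theta r(V)\le2\theta\alpha\Lambda=72\,\alpha\rho_1\Lambda^3\log(12n).$$
Finally, a set $W$ with $\alpha\le|W|\le b$ has $\alpha(W)\ge\alpha/\rho_0$. It follows that $\rho_1\le\rho_0^2\le\alpha^2$. $\square$

The bound $\alpha^3$ is vacuous when $\alpha\ge n^{1/3}$. The first bound of Theorem 2, applied to a suitable subgraph, remains informative in that range.

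**Corollary 1.** *If $\chi_f(G)=n^\beta$, then $c\,n^{\beta^3/8}/\log^5n\le\gamma(G)\le n^\beta$.*

*Proof.* The upper bound is Janson's. For the lower bound, write $\rho(n)=n^\eta$. If $\eta=0$, the graph has no edges and $\gamma\ge c$ by (1), so assume $\eta>0$.

Choose a nonempty $W$ maximizing $|W|^{1-\eta/2}/\alpha(W)$. Let $w=|W|$, $a=\alpha(W)$ and $x=w/a$. Comparison with a set attaining $\rho(n)$ gives $x\ge n^{\eta/2}$.

By maximality, the function $\rho$ of the graph $G[W]$ satisfies $\rho(y)\le x(y/w)^{\eta/2}$. Using this twice in $G[W]$ gives
$$a\rho(a)\le wx^{-\eta/2},\qquad a\rho(a\rho(a))\le wx^{-\eta^2/4}.$$
Theorem 2 for $G[W]$ and (1) now imply $\gamma(G)\ge c\,n^{\eta^3/8}/\log^4n$. To finish, use $n^{\beta-\eta}\le1+\log n$ and $\beta^3-\eta^3\le3(\beta-\eta)$. $\square$

**Remark 3.** The third choice of parameters in Section 3 shows that, as $\beta\to0$, the exponent $\beta^3/8$ cannot be improved beyond order $\beta^2$. In particular it cannot be made linear in $\beta$.

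## 6 Approximate Independence

Exact cancellation is the expensive part of the preceding proof. Without it, the exponent in our example is optimal.

Define $\kappa_\psi(G)$ like $\kappa(G)$, but for separated $A,B$ require only that
$$e^{-\psi}\,\mathbb P(E)\mathbb P(E')\le\mathbb P(E\cap E')\le e^{\psi}\,\mathbb P(E)\mathbb P(E')$$
for all events $E$ determined by $F\cap A$ and $E'$ determined by $F\cap B$.

**Theorem 3.** *For every graph and every $\psi\in(0,1]$,*
$$\kappa_\psi(G)\le C\alpha\log n\,\big(\alpha\log^3n+\log(1/\psi)\big).$$
*For $\psi\le1/128$, the graphs of Theorem 1 with $t=1$ satisfy $\kappa_\psi(G)\ge c\alpha^2/\log^2n$.*

*Proof.* We start with the second claim. In Step 1 of the proof of Theorem 1, each factorization over $m$ separated sets now adds at most $m\psi$ to the logarithm. This cost is paid once across the copies. It is also paid once within each copy, after averaging over the $q$ parts. So (2) holds with an extra term $2m^2\psi$, and Chernoff's method gives $\kappa_\psi\ge m^2/32-2m^2\psi\ge m^2/64$.

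For the first claim, set $\varepsilon=1/(1+\Lambda)$, $p=1/(1-\varepsilon)$ and $\tilde r(U)=\Phi(U)^p$. Nonempty sets have $\tilde r\ge1$. Since $\Phi(V)\le n$, we have $\tilde r(V)\le2\alpha\Lambda$.

*Step 1: splitting.* Let $A,B\subseteq U$ be nonempty and separated. Start $J_A$ with one vertex of $A$. Keep adding a vertex of $A$ as long as one lowers $\Phi(R_A)$ by at least $\varepsilon$, where $R_A=U\setminus N[J_A]$. The first vertex lowers $\Phi$ by at least one, so
$$|J_A|\le(\Phi(U)-\Phi(R_A))/\varepsilon.$$
Define $J_B$ and $R_B$ symmetrically. Then $B\subseteq R_A$ and $A\subseteq R_B$. Assume without loss of generality that $\Phi(R_A)\ge\Phi(R_B)$, and set
$$U_1=R_A,\qquad U_2=\{v\in R_B\setminus R_A:\Phi(R_A\setminus N(v))>\Phi(R_A)-\varepsilon\}.$$
These sets are disjoint and cover $A\cup B$. They are nonempty because they contain $B$ and $J_A$ respectively.

Draw a uniform independent subset $I_1$ of $U_1$, then a uniform independent subset of $U_2\setminus N(I_1)$. By (3), their union has entropy at least $\Phi(U_1)+(1-\varepsilon)\Phi(U_2)$, and this is at most $\Phi(U)$. For $x\ge y\ge0$, convexity gives $(x+y/p)^p\ge x^p+y^p$. Hence
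$$\tilde r(U_1)+\tilde r(U_2)\le\tilde r(U).\tag{7}$$

Let $\mathcal U$ consist of $V$ and all sets reachable from it by such splits. Given $U$, the set $U_1$ is determined by $J_A$, and $U_2$ is determined by $(J_A,J_B)$. In both cases the description of $U_i$ lists at most $2(\Phi(U)-\Phi(U_i))/\varepsilon$ vertices. These lengths telescope along a sequence of splits, so $\log|\mathcal U|\le C\alpha\log^3n$.

*Step 2: the random set.* Put $L=\log(6|\mathcal U|/\psi)$. Select each $U\in\mathcal U$ independently with probability $p_U=e^{-L(2\tilde r(U)-1)}\le e^{-L}$, and let $F$ be the union of the selected sets. Then $\mathbb P(v\in F)\le1/6$ and $\mathbb P(F=V)\ge e^{-4\alpha\Lambda L}$.

Fix separated $A,B$, and call a set *crossing* if it meets both. Let $P$ be the law of $F\cap(A\cup B)$, and let $Q$ be its law when crossing sets are ignored. Under $Q$ the two sides are independent.

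Consider a crossing $U\in\mathcal U$. Repeated splitting covers $U\cap(A\cup B)$ by at least two disjoint non-crossing members of $\mathcal U$, all contained in $U$. By (7), they are all selected with probability at least $e^Lp_U$. Conditioning on this event has the same effect on $Q$ as adding $U$. Therefore
$$p_U\,Q\,[U\cap(A\cup B)]\le e^{-L}Q.$$
Restoring the crossing sets one at a time gives
$$(1-e^{-L})^{|\mathcal U|}Q\le P\le(1+e^{-L})^{|\mathcal U|}Q.$$
Thus $P$ and its two marginals are within a factor $e^{\pm\psi/3}$ of $Q$ and its marginals. This is the required approximate independence. $\square$

## 7 Related Work

Splitting a dependent sum into independent sums goes back to Hoeffding (1963), and Janson (2004) extended the method to arbitrary dependency graphs. Pelekis et al. (2015) derive Hölder-type inequalities from the same covers. In learning theory the method was used by Usunier et al. (2005) and Ralaivola et al. (2010). Zhang et al. (2019) treat general Lipschitz functions and stable algorithms, and Zhang and Amini (2024) survey the area.

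The closest discussion of tightness is that of Abélès et al. (2024), who also observe that a largest independent set can outperform the chromatic bound. Their graph-mixing model contains ours, so our impossibility results apply to it, while Theorem 1 need not.

Wang et al. (2014) and Gavinsky et al. (2015) improve on chromatic bounds when the examples are functions of independent latent variables with a known sharing pattern. That assumption is stronger than having a dependency graph, and Theorem 1 does not use it. Processes with finite-range dependence need not arise from local functions of independent variables (Aaronson et al., 1989). Shearer (1985) found the *smallest* probability that graph-dependent events all fail, whereas $\kappa$ concerns the largest.

Several of our tools have established origins. Describing a set by a few positive queries is the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Lemma 3 is a form of the vanishing of joint cumulants on disconnected sets (Janson, 1988). Probability laws with signed Lévy measures are known as quasi-infinitely divisible (Lindner et al., 2018). The edges between copies in Theorem 1 are consistency constraints, as in Feige et al. (1996).

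## 8 Discussion

For bounded losses, chromatic bounds can overstate the cost of a strong dependency graph exponentially. Nevertheless, every graph satisfies $\alpha\log2\le\kappa\le C\alpha^3\log^4n$. Three questions remain.

**The exact exponent.** We expect that $\kappa=\tilde O(\alpha\rho(\alpha))$, which would give exponent two. Theorem 3 shows that a proof of any larger exponent would have to break down under exponentially small violations of independence.

**Bounds independent of $n$.** The logarithmic factors in Corollary 1 leave open whether $\gamma$ must diverge whenever $n/\alpha$ does. Theorem 1 shows that the guaranteed growth is at most logarithmic.

**Infinite classes.** The impossibility result uses a finite class, so it also limits the learning of VC classes. Our positive results use a union bound. We do not know whether they extend to all classes of bounded VC dimension.

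## References

- Aaronson, J., Gilat, D., Keane, M., and de Valk, V. An algebraic construction of a class of one-dependent processes. *Annals of Probability*, 1989.
- Abélès, B., Clerico, E., and Neu, G. Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977, 2024.
- Balogh, J., Morris, R., and Samotij, W. Independent sets in hypergraphs. *Journal of the AMS*, 2015.
- Chung, F., Graham, R., Frankl, P., and Shearer, J. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 1986.
- Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 1996.
- Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
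- Janson, S. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability*, 1988.
- Janson, S. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.
- Kleitman, D. and Winston, K. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- Lindner, A., Pan, L., and Sato, K. On quasi-infinitely divisible distributions. *Transactions of the AMS*, 2018.
- Pelekis, C., Ramon, J., and Wang, Y. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.
- Ralaivola, L., Szafranski, M., and Stempfel, G. Chromatic PAC-Bayes bounds for non-IID data: applications to ranking and stationary $\beta$-mixing processes. *JMLR*, 2010.
- Saxton, D. and Thomason, A. Hypergraph containers. *Inventiones Mathematicae*, 2015.
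- Shearer, J. On a problem of Spencer. *Combinatorica*, 1985.
- Usunier, N., Amini, M.-R., and Gallinari, P. Generalization error bounds for classifiers trained with interdependent data. *NIPS*, 2005.
- Wang, Y., Ramon, J., and Guo, Z.-C. Learning from networked examples. arXiv:1405.2600, 2014.
- Zhang, R.-R. and Amini, M.-R. Generalization bounds for learning under graph-dependence: a survey. *Machine Learning*, 2024.
- Zhang, R.-R., Liu, X., Wang, Y., and Wang, L. McDiarmid-type inequalities for graph-dependent variables and stability bounds. *NeurIPS*, 2019.

## A Proof of Proposition 1

Applying a function at each vertex to several independent $G$-dependent families gives another $G$-dependent family. We use this in both parts.

**(a)** Let $h$ have error at least $\epsilon\in(0,1]$, and let $F$ be the set of examples it labels correctly. The intersection of $k=\lceil1/\epsilon\rceil\le2/\epsilon$ independent copies of $F$ is $G$-dependent. It contains each vertex with probability at most $(1-\epsilon)^k\le1/2$. Therefore $\mathbb P(F=V)^k\le e^{-\kappa}$, and $h$ is consistent with probability at most $e^{-\epsilon\kappa/2}$. A union bound proves the claim.

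**(b)** Take a set attaining the maximum in the definition of $\kappa$. Add vertices to it independently so that every inclusion probability is exactly $1/2$. The resulting set equals $V$ with some probability $p\ge e^{-\kappa}$.

Let $F_1,\dots,F_M$ be independent copies of this set. Draw $j^*$ uniformly from $[M]$ and replace $F_{j^*}$ by $V$. Let $(Y_v)$ be independent fair bits, and define $X_v\in\{0,1\}^M$ by $X_{v,j}=Y_v$ if $v\in F_j$ and $X_{v,j}=1-Y_v$ otherwise.

Given $j^*$, the sample is $G$-dependent, each $X_v$ is uniform on $\{0,1\}^M$, and $Y_v=X_{v,j^*}$. So the problem is realizable by the class of the $M$ coordinate functions.

Given the sample, $j^*$ is uniform on $\mathcal J=\{j:F_j=V\}$. For a fresh uniform point $x$, the conditional error of any prediction rule is therefore at least
$$\frac12-\mathbb E_x\Big|\frac1{|\mathcal J|}\sum_{j\in\mathcal J}x_j-\frac12\Big|\ge\frac12-\frac1{2\sqrt{|\mathcal J|}}.$$
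Since $|\mathcal J|-1$ is binomial with parameters $M-1$ and $p$, we have $\mathbb E[1/|\mathcal J|]\le1/(Mp)\le e^\kappa/M$. Jensen's inequality gives the stated bound on average over $j^*$, and hence for some fixed target. $\square$
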